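# SHARP RECOVERY THRESHOLDS FOR SELF-REWARDED POLICIES DEPEND ON TOKENIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response can beat the average score at every interior policy and still be driven to probability zero, solely because it is generated one token at a time. We prove this for tabular autoregressive softmax policies trained on pairwise comparisons from a policy-dependent evaluator. For single-token responses, recovery of the optimum is known to be governed by a threshold $\Psi_L(\Delta)$ on the dispersion of the evaluator's bias, where $L$ is the sensitivity of the bias and $\Delta$ is the true reward gap. We determine the threshold for every vocabulary size $V$ and response length $H$. It equals $\Psi_L(\Delta)$ if $H=1$ or $V=H=2$. In every other case it equals $\Lambda_L(\Delta)=\frac12\max_{0\le u\le1}\sqrt u\,(\Delta-Lu)_+$. This value is strictly smaller, does not depend on $V$ or $H$, and is asymptotically half of $\Psi_L(\Delta)$ for sensitive evaluators. Between the two thresholds the policy cannot converge to a wrong limit. It can instead cycle forever, eliminating the optimal response while sampling it infinitely often. Rescaling the update so that all prefixes learn on a common clock restores the threshold $\Psi_L(\Delta)$.

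## 1 INTRODUCTION

A self-rewarding language model judges its own responses, so the judge changes whenever the policy does (Yuan et al., 2024). Anonymous (2026) determined how much policy-dependent bias a pairwise softmax update can tolerate. Their policy has one logit per response, and their threshold $\Psi_L(\Delta)$ is the same for every number of responses. Below it, the evaluator may misrank individual pairs. Recovery holds because the optimal response always scores above the policy's average.

Language models assign logits to tokens. When rewards are fixed, this does not obstruct global convergence of tabular softmax methods, which is known both for bandits (Mei et al., 2024) and for finite-horizon decision processes (Klein et al., 2024; Robertson et al., 2025). Those results do not allow scores to move with the policy. Other theory for self-generated rewards concerns iterative alignment (Fu et al., 2026) or a single softmax over answers (Hwang & Hwang, 2026).

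Evolutionary game theory suggests that tokenization should be harmless here too. A response that always beats the average is a globally evolutionarily stable state. Such states attract the replicator dynamics, and they remain globally attracting under the nested replicator dynamics on a tree of strategies (Mertikopoulos & Sandholm, 2024).

We therefore ask two questions. First, with the responses, rewards and evaluator held fixed, can splitting responses into tokens destroy recovery? Second, if it can, exactly how much bias does each token tree tolerate?

We keep the assumptions of Anonymous (2026) and replace the single softmax by one softmax per prefix. The new difficulty is that a token competes only with its siblings. The advantage of the optimal response is a sum of token advantages, some of which may be negative, and different prefixes accumulate their terms at different rates.

**Contributions.**

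1. **The threshold for every vocabulary and length.** The threshold is $\Psi_L(\Delta)$ for one token and for two binary tokens. For every other pair $(V,H)$ it is an explicit smaller number $\Lambda_L(\Delta)$. This is exactly the bias level above which an evaluator can rank some response over the optimum at some policy.
2. **Failure by cycling.** Between the two thresholds, the optimum is almost surely the only possible limit. For every dispersion bound above $\Lambda_L(\Delta)$, we construct a stable cycle on which the optimal response dies out, and we prove that the sampled update can follow it forever.
3. **Unequal clocks as the cause.** A positive rescaling of the step at each prefix restores the threshold $\Psi_L(\Delta)$ for all $V$ and $H$, with no change to the queries.

Our recovery proofs apply the reciprocal coordinates and conserved product of Anonymous (2026) at each prefix, together with the backward induction familiar from finite-horizon problems. Using a cycle among some strategies to decide the fate of another is an established device in evolutionary dynamics (Hofbauer & Sandholm, 2011; Viossat, 2011). Here the cycle must be built with arbitrarily little bias to spare.

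## 2 AUTOREGRESSIVE POLICIES AND THE RECOVERY THRESHOLD

### 2.1 Problem Setup and Assumptions

Fix $V\ge2$ and $H\ge1$. The responses are the strings in $\{1,\dots,V\}^H$, viewed as the leaves of their prefix tree. Let $\mathcal P$ be the simplex of distributions on responses, with vertices $e_y$. The true rewards $r_y$ have a unique maximizer $y^\star$ and minimum gap $\Delta>0$. We abbreviate the subscript $y^\star$ to $\star$ and write $v_0,v_1,\dots,v_H=y^\star$ for the prefixes of $y^\star$.

Each nonempty prefix $c$ has a logit $\theta_c$. If $c$ is a child of $v$, then
$$\pi(c\mid v)=e^{\theta_c}/Z_v,\qquad Z_v=\sum_{c'\text{ child of }v}e^{\theta_{c'}}.$$
Multiplying along paths gives the prefix probabilities $\pi(v)$ and response probabilities $\pi_y$.

The evaluator has mean scores $s_y(\pi)=r_y+b_y(\pi)$. Let $Q_v$ be the mean of $s_y(\pi)$ under $\pi$, conditional on the prefix $v$, and let $\bar s=Q_{v_0}$.

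In round $t$, responses $A_t,B_t$ are drawn independently from $\pi_t$, given the history $\mathcal F_t$. The learner observes $C_t=s_{A_t}(\pi_t)-s_{B_t}(\pi_t)+\zeta_t$ and applies the pairwise policy gradient (Wu et al., 2023):
$$\theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t=\tfrac12C_t\big(\nabla_\theta\log\pi_{t,A_t}-\nabla_\theta\log\pi_{t,B_t}\big).\tag{AR}$$
A duplicate pair gives $g_t=0$. For $H=1$, this is the update of Anonymous (2026). Put $p_t=\pi_{t,\star}$. Recovery is the event $p_t\to1$.

**Assumptions.** Fix $\varepsilon\ge0$ and $L>0$. We adopt the four conditions of that paper.

- **(A1) Dispersion.** $\min_{c\in\mathbb R}\sum_y\mu_y(b_y(\mu)-c)^2\le\varepsilon^2$ for all $\mu\in\mathcal P$.
- **(A2) Sensitivity.** Each contrast $b_y-b_{y'}$ is $L$-Lipschitz on $\mathcal P$ for the distance $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$.
- **(A3) Noise.** Given $(\mathcal F_t,A_t,B_t)$, the noise $\zeta_t$ has mean zero and second moment at most $\sigma^2$.
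- **(A4) Steps.** The steps are positive and deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. The initial logits are finite.

An evaluator is *admissible* if it satisfies (A1) and (A2). Admissibility does not refer to the tree, so any change in the threshold is due to the parameterization.

### 2.2 Recovery Threshold and Main Result

For $D\ge0$, define
$$\Psi_L(D)=\max_{0\le u\le1}\sqrt{u(1-u)}\,(D-Lu)_+,$$
$$\Lambda_L(D)=\max_{0\le u\le1}\frac{\sqrt u}{2}\,(D-Lu)_+=\begin{cases}\dfrac{D^{3/2}}{3\sqrt{3L}},&D\le3L,\\[2mm]\dfrac{D-L}{2},&D\ge3L.\end{cases}$$
Appendix A shows that $\frac12<\Lambda_L(\Delta)/\Psi_L(\Delta)<1$, and that the ratio tends to $\frac12$ as $L/\Delta\to\infty$.

**Theorem 1 (Recovery threshold for token trees).** *Let*
$$\varepsilon_{V,H}=\begin{cases}\Psi_L(\Delta),&H=1\ \text{ or }\ V=H=2,\\ \Lambda_L(\Delta),&\text{otherwise.}\end{cases}$$
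*Under (A1)–(A4), update (AR) behaves as follows.*

1. *If $\varepsilon<\varepsilon_{V,H}$, then $p_t\to1$ almost surely for every admissible evaluator and every initialization.*
2. *If $\varepsilon>\varepsilon_{V,H}$, there are rewards with gap $\Delta$, an admissible evaluator, and a nonempty open set of initial logits from which $\mathbb P(p_t\to0)>0$ for every schedule and noise law. Moreover, $\mathbb P(p_t\to0)\ge1-C\sum_t\eta_t^2$, where $C$ depends only on this instance and on $\sigma^2$.*

The threshold for $H=1$ is due to Anonymous (2026). As an example, take nine responses and $\Delta=L=1$. When each response is one token, the threshold is $3\sqrt3/16\approx0.325$. When each is two ternary tokens, it is $\sqrt3/9\approx0.192$. Longer responses and larger vocabularies cause no further loss.

## 3 EXTINCTION DESPITE A UNIFORM ADVANTAGE

In the interval between the thresholds, failure cannot be attributed to a wrong equilibrium or to a shortage of favorable feedback.

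**Theorem 2 (Failure between the thresholds).** *Let $H\ge2$, $(V,H)\ne(2,2)$ and $\Lambda_L(\Delta)<\varepsilon<\Psi_L(\Delta)$. Put $\kappa=\Delta-\Psi_L^{-1}(\varepsilon)>0$. Under (A1)–(A4), the following hold for update (AR).*

1. *At every policy, $s_\star-\bar s\ge\kappa(1-\pi_\star)$.*
2. *Almost surely, either $\pi_t\to e_\star$ or $\pi_t$ has no limit.*
3. *Almost surely on the event $\{p_t\to0\}$, the optimal response is sampled infinitely often and*
$$\sum_t\eta_t\,p_t\,\big(s_\star(\pi_t)-\bar s(\pi_t)\big)=\infty.$$
*This event has positive probability in the instance of Theorem 1(2).*

The boundary counterexample of Anonymous (2026) fails because this last sum is finite. The mechanism here is different, and it operates on an open interval of values of $\varepsilon$.

To describe it, take $V=3$ and $H=2$. Let $j,k$ be the siblings of $y^\star$, let $m$ be their total mass, and let $q=\pi_j/m$. When $y^\star$ is rare, the drift of its last logit is a slowly varying positive multiple of
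$$m\sqrt{q(1-q)}\,\big(s_\star-qs_j-(1-q)s_k\big).$$
Feedback to $y^\star$ therefore counts most when its siblings are balanced. Three responses with another first token rotate slowly and act as a *dial*. The evaluator reads the dial and runs five phases.

| Phase | Scores | Effect on the policy | Integral of the display |
|---|---|---|---|
| 1 | $s_j=s_k<\bar s$ | $\log m$ falls by about $N$, with $q=q_0\approx0$ | $O(\sqrt{q_0}\,N)$ |
| 2 | $s_j>s_k$ | $q$ rises to $1/2$ | bounded in $N$ |
| 3 | $s_j=s_k>s_\star>\bar s$ | $\log m$ rises by about $N$ | at most $-cN$ |
| 4 | $s_j<s_k$ | $q$ returns to $q_0$ | bounded in $N$ |
| 5 | $s_j=s_k=\bar s$ | perturbations are damped | bounded in $N$ |

The optimum gains on its siblings while its own token learns slowly, and loses to them while it learns quickly. Any misranking in phase 3, however slight, prevails once $q_0$ is small and $N$ is large. Appendix C gives the construction.

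## 4 WHY THE THRESHOLD DROPS BEYOND TWO BITS

The two thresholds correspond to two kinds of margin. The shape of the tree determines which kind the update needs. Full proofs are in Appendices A–D.

### 4.1 Bias geometry gives two margins

**Key fact (Ranking and advantage).** For every admissible evaluator, every policy and every $y\ne y^\star$,
$$s_\star-s_y\ge\Delta-\Lambda_L^{-1}(\varepsilon),\qquad s_\star-\bar s\ge\big(\Delta-\Psi_L^{-1}(\varepsilon)\big)(1-\pi_\star).\tag{1}$$
A misranking is cheapest when both responses involved are rare. The dispersion bound detects it only after mass has been moved to both of them, and the bias has room to decay along the way.

### 4.2 Each prefix has its own clock

Averaging (AR) over the sampled pair gives, for a child $c$ of $v$,
$$f_c:=\mathbb E[g_{t,c}\mid\mathcal F_t]=\pi(c)(Q_c-Q_v).\tag{2}$$

**Key fact (Prefix clocks).** Put $x_c=e^{-\theta_c}$ and $\rho_v=\pi(v)/Z_v$. Along the mean flow $\dot\theta=f$,
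$$\dot x_c=-\rho_v(Q_c-Q_v),\qquad s_\star-\bar s=-\sum_{h=1}^H\frac{\dot x_{v_h}}{\rho_{v_{h-1}}}.\tag{3}$$
Every clock $\int\rho_v\,dt$ diverges. If the optimum is always ranked first by a fixed margin, its tokens are consequently learned from last to first. If it merely beats the average, (3) controls only a sum whose weights move with the policy.

### 4.3 Why two bits recover and larger trees can fail

For $H=1$ the sum in (3) has one term, so a positive advantage makes $x_\star$ decrease. For two bits, the sum has an integrating factor.

**Key fact (A Lyapunov function for two bits).** Let $V=H=2$. Let $\ell$ and $z$ be the log odds of the first and second optimal tokens. Along the mean flow,
$$\frac{d}{dt}\big(\ell+z-e^{-z}\big)=2\pi(v_1)\,(s_\star-\bar s).\tag{4}$$

With a third sibling or a third token, the ratio of two clocks can be changed through an additional coordinate, namely $q$ in Section 3. A closed loop can then have positive advantage throughout and still lower the last logit of $y^\star$.

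### 4.4 Weak feedback stabilizes the cycle

The loop may amplify perturbations by a factor that grows with $N$. Stabilizing it must add only a bounded amount to the integral in Section 3.

**Key fact (Stabilization by rotation).** In suitable coordinates the motion of $(m,q)$ preserves area. For every real $2\times2$ matrix $\mathsf M$ of determinant one, some rotation $\mathsf R$ satisfies $(\mathsf R\mathsf M)^2=-\mathrm{Id}$. One rotation and one fixed contraction per turn therefore suffice, however large $\mathsf M$ is.

## 5 SYNCHRONIZED CLOCKS

Identity (3) suggests slowing every prefix to the same rate. Let $\rho_t^{\min}$ be the minimum of $\rho_{t,v}$ over internal nodes. For each child $c$ of $v$, set
$$\theta_{t+1,c}=\theta_{t,c}+\eta_t\,\frac{\rho_t^{\min}}{\rho_{t,v}}\,g_{t,c}.\tag{SY}$$
This rule uses the same on-policy comparison as (AR) and moves each softmax in the same direction.

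**Proposition 3 (Synchronization restores the threshold).** *For every $V$ and $H$, both statements of Theorem 1 hold for (SY) with $\Psi_L(\Delta)$ in place of $\varepsilon_{V,H}$.*

The minimum ranges over the whole tree and can be very small. We offer (SY) to isolate the cause of the loss, and make no efficiency claim for it.

## 6 DISCUSSION AND CONCLUSION

A single softmax recovers a response that always beats the average by a fixed margin. Apart from the two-bit case, an autoregressive softmax need not. Its worst-case tolerance for bias is exactly the tolerance that guarantees a correct top ranking at every policy.

The mean flow of (AR) is a Riemannian game dynamic in the sense of Mertikopoulos & Sandholm (2018), whose results on evolutionarily stable states use a Hessian integrability condition. Our cycle shows that global attraction can fail for the metric induced by token logits, even when the stable state is a pure strategy.

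We have not settled the equality case $\varepsilon=\varepsilon_{V,H}$ for $H\ge2$. The policies are tabular, so parameter sharing between prefixes is not covered. The cycling evaluator is a worst-case construction, and whether trained judges produce similar cycles is an empirical question.

## A BIAS GEOMETRY

Both $\Psi_L$ and $\Lambda_L$ are continuous increasing bijections of $[0,\infty)$. Let $D>0$ and let $u$ attain $\Lambda_L(D)$. Testing $\Psi_L(D)$ at $u/2$ gives $\Psi_L(D)>\Lambda_L(D)$. Comparing the two weights gives $\Psi_L(D)<2\Lambda_L(D)$. If $L>D$, then $u\le D/L$, and testing at $u$ gives $\Psi_L(D)\ge2\sqrt{1-D/L}\,\Lambda_L(D)$. This proves the comparisons in Section 2.2.

**Lemma 4.** *Every admissible evaluator satisfies the following.*

1. *$|b_y(\pi)-b_{y'}(\pi)|\le\Lambda_L^{-1}(\varepsilon)$ for all $y,y'$ and $\pi\in\mathcal P$.*
2. *Let $\pi=pe_\star+(1-p)\nu$, where $p\in[0,1]$ and $\nu\in\mathcal P$ has $\nu_\star=0$. Then $s_\star(\pi)-\sum_y\nu_ys_y(\pi)\ge\kappa:=\Delta-\Psi_L^{-1}(\varepsilon)$.*

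Part 2 is from Anonymous (2026, Lemma 7). We include a proof for completeness.

*Proof.* (1) Let $y\ne y'$, let $D=|b_y(\pi)-b_{y'}(\pi)|$, and put $\mu=(1-u)\pi+\frac u2(e_y+e_{y'})$. Since $\mathrm{TV}(\mu,\pi)\le u$, the contrast at $\mu$ has magnitude at least $(D-Lu)_+$. Both responses have mass at least $u/2$, so
$$\varepsilon^2\ge\frac u2\min_c\big[(b_y(\mu)-c)^2+(b_{y'}(\mu)-c)^2\big]\ge\frac u4(D-Lu)_+^2.$$
Maximizing over $u$ gives $\Lambda_L(D)\le\varepsilon$.

(2) The function $h(u)=\sum_y\nu_y(b_y-b_\star)(ue_\star+(1-u)\nu)$ is $L$-Lipschitz. The law of total variance gives $\sqrt{u(1-u)}\,|h(u)|\le\varepsilon$. Suppose $D=h(p)>0$. After reflecting $[0,1]$, we may assume $p\le\frac12$. Let $u_0$ attain $\Psi_L(D)$ and take $u=\max\{p,u_0\}$. Then $u(1-u)\ge u_0(1-u_0)$ and $h(u)\ge D-Lu_0$, so $\Psi_L(D)\le\varepsilon$. Thus $h(p)\le\Psi_L^{-1}(\varepsilon)$ in all cases. Finally, $r_\star-\sum_y\nu_yr_y\ge\Delta$. ∎

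This proves (1) and Theorem 2(1). It also bounds every score difference by
$$G:=\max_yr_y-\min_yr_y+\Lambda_L^{-1}(\varepsilon).$$
Only differences enter the updates. After subtracting a common offset, we may take the scores themselves to be bounded and Lipschitz.

## B STOCHASTIC DYNAMICS AND THE RECOVERY GUARANTEES

### B.1 Reciprocal coordinates at each prefix

For a child $c$ of $v$,
$$\partial_{\theta_c}\log\pi_y=\mathbf 1\{y\text{ extends }c\}-\mathbf 1\{y\text{ extends }v\}\,\pi(c\mid v).$$
These derivatives have mean zero under $\pi$. Hence $\mathbb E[g_t\mid\mathcal F_t]=\sum_y\pi_ys_y\nabla\log\pi_y$, which is (2). They also sum to zero over siblings, so both updates conserve each sibling sum of logits. By the arithmetic–geometric mean inequality, each $Z_{t,v}$ is bounded below.

For either update, let $M_t$ be the sum of the first $t$ logit increments minus their conditional means. Since $\|\nabla\log\pi_y\|^2\le2H$, this martingale is bounded in $L^2$ and converges almost surely. Doob's inequality gives
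$$\mathbb P\Big(\sup_{t\ge t_0}\|M_t-M_{t_0}\|_\infty>\delta\ \Big|\ \mathcal F_{t_0}\Big)\le\frac{2H(G^2+\sigma^2)}{\delta^2}\sum_{t\ge t_0}\eta_t^2.\tag{5}$$

For the rest of this appendix, fix a path on which $M_t\to M_\infty$. Define
$$x_{t,c}=\exp(-\theta_{t,c}+M_{t,c}-M_{\infty,c}).$$
Then $x_{t,c}e^{\theta_{t,c}}\to1$, and the product of $x_{t,c}$ over the children of any node is a positive constant. Put $\bar\eta_{t,v}=\eta_t\rho_{t,v}$ for (AR) and $\bar\eta_{t,v}=\eta_t\rho_t^{\min}$ for (SY). The increment of $-\log x_{t,c}$ is $\bar\eta_{t,v}e^{\theta_{t,c}}(Q_c-Q_v)$, whose magnitude is at most $G\eta_t\to0$. Therefore
$$x_{t+1,c}-x_{t,c}=-\bar\eta_{t,v}(Q_c-Q_v)(1+o(1)).\tag{6}$$

**Lemma 5 (Divergent clocks).** *For either update and every internal node $v$, we have $\sum_t\bar\eta_{t,v}=\infty$. If children $c,c'$ of $v$ satisfy $\liminf_t(Q_c-Q_{c'})>0$, then $\pi_t(c'\mid v)\to0$. For (AR), also $\sum_t\eta_t\pi_t(c)=\infty$ for every node $c$.*

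*Proof.* Suppose $\sum_t\bar\eta_{t,v}<\infty$. By (6), $x_{t,c}$ converges for each child $c$, and the conserved product makes every limit positive. The logits of the children of $v$ then converge to finite limits.

For (SY) this would hold at all nodes at once. Then $\rho_t^{\min}$ would be bounded below, contradicting $\sum_t\eta_t=\infty$.

For (AR), induct from the root with the hypothesis $\sum_t\eta_t\pi_t(v)=\infty$. A finite clock would make $Z_{t,v}$ bounded, contradicting this hypothesis. Thus $\tau_t=\sum_{i<t}\bar\eta_{i,v}\to\infty$. By (6), $x_{t,c}=O(1+\tau_t)$. Hence $\eta_t\pi_t(c)=\bar\eta_{t,v}e^{\theta_{t,c}}$ is at least a constant multiple of $(\tau_{t+1}-\tau_t)/(1+\tau_t)$. The sum of these terms dominates $\int_0^\infty d\tau/(1+\tau)=\infty$, which completes the induction.

Finally, the increment of $x_{t,c'}-x_{t,c}$ is $\bar\eta_{t,v}(Q_c-Q_{c'}+o(1))$. Under the stated condition, $x_{t,c'}\to\infty$. Since $Z_{t,v}$ is bounded below, $\pi_t(c'\mid v)\to0$. ∎

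Define the *margin* of a response $y$ as the minimum of $\theta_c-\theta_{c'}$ over nonempty prefixes $c$ of $y$ and siblings $c'\ne c$.

**Lemma 6 (Local trapping).** *Suppose $s_y(e_y)>s_{y'}(e_y)$ for all $y'\ne y$. There is a constant $B$ such that, for either update, $\pi_t\to e_y$ whenever the margin of $y$ at some time $t_0$ exceeds $B+2$ and $\sup_{t\ge t_0}\|M_t-M_{t_0}\|_\infty\le1$. In particular, $\limsup_t\pi_{t,y}=1$ implies $\pi_t\to e_y$.*

*Proof.* The margin tends to infinity exactly when $\pi\to e_y$. So there are $B,\delta>0$ such that a margin of at least $B$ implies $s_y-s_{y'}\ge2\delta$ for $y'\ne y$, and $|Q_v-s_y|\le\delta$ for every prefix $v$ of $y$.

In this region, let $c$ be a prefix of $y$ with parent $v$, and let $c'$ be a sibling. Then $Q_{c'}\le\min\{Q_v,Q_c\}-\delta$. Each such $c'$ has negative drift, so $c$ has positive drift. Noise changes $\theta_c-\theta_{c'}$ by at most $2$ after $t_0$. By induction, the margin stays above $B$, and Lemma 5 gives convergence. The last assertion follows because $M_t$ converges. ∎

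### B.2 Recovery below $\Lambda_L(\Delta)$

If $\varepsilon<\Lambda_L(\Delta)$, then (1) gives $s_\star-s_y\ge\kappa_0>0$ at all policies and for all $y\ne y^\star$. We show $\pi_t(y^\star\mid v_h)\to1$ by downward induction on $h$, starting from the trivial case $h=H$.

If this holds for $h$, then $Q_{v_h}-s_\star\to0$. Every sibling $c'$ of $v_h$ has $Q_{c'}\le s_\star-\kappa_0$. Lemma 5 gives $\pi_t(v_h\mid v_{h-1})\to1$, which proves the claim for $h-1$. The case $h=0$ is recovery.

### B.3 Recovery below $\Psi_L(\Delta)$ with one clock

Let $\varepsilon<\Psi_L(\Delta)$. Lemma 4(2), with $p=1$ and $\nu=e_y$, shows that Lemma 6 applies to $y^\star$. For (SY), write $\bar\eta_t$ for the common clock increment and put $E_t=\sum_{h=1}^Hx_{t,v_h}$. Summing (6) along the optimal path gives
$$E_{t+1}-E_t=-\bar\eta_t\big(s_\star-\bar s+o(1)\big)\le-\bar\eta_t\big(\kappa(1-p_t)+o(1)\big).$$
Since $E_t\ge0$ and the clock diverges, $\limsup_tp_t=1$. Lemma 6 gives recovery. This proves the first half of Proposition 3. It also proves Theorem 1(1) for $H=1$, where the two updates coincide.

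### B.4 Recovery below $\Psi_L(\Delta)$ with two bits

Consider (AR) with $V=H=2$ and $\varepsilon<\Psi_L(\Delta)$. Let $o$ be the sibling of $v_1$ and $j$ the sibling of $y^\star$. Put $m=\pi(v_1)$ and $q=\pi(y^\star\mid v_1)$, with log odds $\ell$ and $z$. By (2), the drifts of $\ell$ and $z$ are
$$2m(Q_{v_1}-\bar s)=2m(1-m)(Q_{v_1}-Q_o),\qquad 2mq(s_\star-Q_{v_1}).$$

Let $\tilde\ell_t,\tilde z_t$ be the corresponding differences of the coordinates $-\log x_{t,c}$. They differ from $\ell_t,z_t$ by $o(1)$, and their increments are exactly $\eta_t$ times these drifts. Set $E_t=\tilde\ell_t+\tilde z_t-e^{-\tilde z_t}$. The identity $1+e^{-z}=1/q$ gives (4), and also
$$E_{t+1}-E_t=2\eta_tm_t\big[(Q_{v_1}-\bar s)+(s_\star-Q_{v_1})(1+o(1))\big].$$
Since $|s_\star-Q_{v_1}|\le G(1-q_t)\le G(1-p_t)$, for all large $t$ we obtain
$$E_{t+1}-E_t\ge\kappa\eta_tm_t(1-p_t)\ge\kappa\eta_tm_t(1-m_t).$$
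If $\sum_t\eta_tm_t(1-m_t)$ were finite, $\ell_t$ would have a finite limit, and the same sum would diverge by (A4). Hence $E_t\to\infty$, and so $\ell_t+z_t\to\infty$.

If $\limsup_t\min\{\ell_t,z_t\}=\infty$, Lemma 6 gives recovery. Otherwise $|\ell_t-z_t|\to\infty$. The increments of $\ell_t-z_t$ tend to zero, so its sign is eventually constant. One coordinate then tends to infinity while the other stays bounded above. Both possibilities are contradictory.

- If $\ell_t\to\infty$, then $\pi_t$ is within $o(1)$ of $q_te_\star+(1-q_t)e_j$. Lemma 4(2) and (A2) give $\liminf(s_\star-s_j)\ge\kappa$. Lemma 5 gives $z_t\to\infty$.
- If $z_t\to\infty$, then $\pi_t$ is within $o(1)$ of $m_te_\star+(1-m_t)\pi_t(\cdot\mid o)$, and $Q_{v_1}-s_\star\to0$. In the same way, $\liminf(Q_{v_1}-Q_o)\ge\kappa$ and $\ell_t\to\infty$.

This completes the proof of Theorem 1(1).

### B.5 Possible limits and continued sampling

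Suppose that (AR) converges to $\mu$, with $\varepsilon<\Psi_L(\Delta)$. We claim that each $Q_v(\pi_t)$ tends to the maximum of $s_y(\mu)$ over responses $y$ extending $v$. This holds at leaves by continuity. If it holds for the children of $v$, Lemma 5 removes the conditional mass of every child whose limit is not maximal. It therefore holds at $v$.

At the root, $\bar s(\mu)\ge s_\star(\mu)$, and (1) forces $\mu=e_\star$. This proves Theorem 2(2).

Lemma 5 also gives $\sum_t\eta_tp_t=\infty$, and hence $\sum_tp_t=\infty$. The conditional Borel–Cantelli lemma and (1) yield the almost-sure assertions of Theorem 2(3).

## C A STABLE CYCLE ABOVE THE RANKING THRESHOLD

Throughout this appendix, $H\ge2$, $(V,H)\ne(2,2)$ and $\varepsilon>\Lambda_L(\Delta)$.

### C.1 The pruned tree

If $V\ge3$, let $j,k$ be two siblings of $y^\star$. If $V=2$, so that $H\ge3$, let $j$ be the sibling of $y^\star$, and let $k$ have longest common prefix $v_{H-2}$ with $y^\star$. In both cases $j$ and $k$ extend $v_1$. Choose another first token $o$ and three responses $w_1,w_2,w_3$ extending it. This is possible because $V^{H-1}\ge3$.

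Call $j,k,w_1,w_2,w_3$ and their prefixes *active*. The remaining responses, other than $y^\star$, form the *background*. Assign reward $\Delta$ to $y^\star$, reward $0$ to active responses, and reward $-1-\Lambda_L^{-1}(\varepsilon)$ to the background. By Lemma 4(1), any admissible evaluator scores each background response at least $1$ below each active response.

The *pruned flow* is the mean flow (2) on the tree of active nodes, with scores evaluated at the resulting policy on the five active responses. Its state $\xi$ consists of the active logits, centered within each set of active siblings. Write it as $\dot\xi=F(\xi)$. The field $F$ is bounded and locally Lipschitz. Equivalent smooth coordinates are
$$m=\pi_j+\pi_k,\qquad q=\pi_j/m,\qquad \omega=(\pi_{w_1},\pi_{w_2},\pi_{w_3})/(1-m).$$

Let $\ell,z$ be the log odds of $m,q$, and put $X=\ell+\sinh\ell$ and $Y=z+\sinh z$. Since $1+\cosh\ell=1/(2m(1-m))$, equation (2) becomes
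$$\dot X=qs_j+(1-q)s_k-Q_o,\qquad \dot Y=m(s_j-s_k),\qquad \dot\omega=(1-m)\,\mathsf J\mathsf J^{\!\top}(s_{w_i})_{i=1}^3.\tag{7}$$
Here $\mathsf J=\mathsf J(\omega)$ is the Jacobian of $\omega$ with respect to the active logits below $o$. Its image is the plane of zero-sum vectors. Hence every velocity $\dot\omega$ is produced by a unique score vector $(s_{w_i})$ with $Q_o=0$. That vector is linear in the velocity and smooth in $(m,\omega)$.

Define the *invasion rate*
$$I(\xi)=m\,\chi(q)\,\big(s_\star-Q_{v_{H-1}}\big),\qquad \chi(q)=\begin{cases}\sqrt{q(1-q)},&V\ge3,\\ q,&V=2,\end{cases}\tag{8}$$
at the pruned policy. There $Q_{v_{H-1}}$ is a convex combination of $s_j$ and $s_k$. In both cases $\chi(q)\le\sqrt q$ and $\chi(\frac12)=\frac12$.

**Proposition 7.** *For some admissible evaluator, the pruned flow has an asymptotically stable periodic orbit on which $\oint I\,dt<0$.*

Sections C.2–C.5 prove this proposition.

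### C.2 A base evaluator with slack

Choose $D>\Delta$ and $0<L'<L$ with $\Lambda_{L'}(D)<\varepsilon$. For $n,u\ge0$, set
$$h(n)=\big(D-L'(1-n)\big)_+,\qquad \alpha(n,u)=\min\{h(n)/2,\ L'(n+u)\}.$$
First take $n=\pi_{w_1}$ and $u=\pi_\star+\pi_j+\pi_k$, and consider the bias
$$b_j=b_k=\alpha,\qquad b_\star=\alpha-h,\qquad b_y=0\ \text{ otherwise}.$$
The branch $\alpha=h/2$ has the shape of the misranking example in Anonymous (2026, Appendix F.2). The other branch lets $w_1$ switch off the bonus of $j$ and $k$.

*Dispersion.* Centering at $\alpha-h/2$ shows that four times the variance is at most
$$uh^2+(1-u)(h-2\alpha)^2.$$
If $\alpha=h/2$, this is at most $(1-n)h^2\le4\Lambda_{L'}(D)^2$. Otherwise $\alpha=L'(n+u)<h/2$. Because $(1-u)(n+u)=n+u(1-n-u)\ge n$, the expression then equals
$$h^2-4(1-u)\alpha(h-\alpha)\le h^2-2L'nh\le(h-L'n)^2.$$
In this case $0<h-L'n=D-L'\le2\Lambda_{L'}(D)$. The dispersion is thus at most $\Lambda_{L'}(D)$ everywhere.

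*Two small modifications.* Fix small $m_0\in(0,\frac12)$ and $\lambda>0$. Replace $n,u$ by
$$\tilde n=\frac{n}{1-\min\{u,m_0\}},\qquad \tilde u=(u-m_0)_+,$$
and subtract $\lambda$ from $b_j$, $b_k$ and $b_\star$. We have $|\tilde n-n|\le m_0$ and $|\tilde u-u|\le m_0$. So the bias changes uniformly by $O(m_0+\lambda)$, and the maximal dispersion stays strictly below $\varepsilon$.

*Sensitivity.* Up to signs and additive constants, the nonzero contrasts are
$$h,\qquad \alpha=\min\{h/2,\ L'(\tilde n+\tilde u)\},\qquad h-\alpha=\max\{h/2,\ D-L'-L'\tilde u\}.$$
On each side of $\{u=m_0\}$, the partial derivatives of $\tilde n$, $\tilde u$ and $\tilde n+\tilde u$ in the coordinates of $\pi$ lie in $[0,(1-m_0)^{-1}]$. These three continuous functions are therefore $(1-m_0)^{-1}$-Lipschitz in TV. The sensitivity is at most $L'/(1-m_0)$, which is less than $L$ for small $m_0$.

*Scores on the pruned tree.* At pruned policies with $m\le m_0$, we have $\tilde n=\omega_1$ and $\tilde u=0$. The scores are
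$$s_{w_i}=0,\qquad s_j=s_k=a(\omega_1):=\alpha(\omega_1,0)-\lambda,\qquad s_\star=s_j+\Delta-h(\omega_1).$$
The function $a$ is continuous and nondecreasing, with $a(0)<0<a(1)$ for small $\lambda$. Also $h(1)=D>\Delta$. We can thus fix $0<n_-<n_0<n_+<1$ with
$$a_-:=-a(n_-)>0,\qquad a(n_0)=0,\qquad a_+:=a(n_+)>0,\qquad h_+:=h(n_+)-\Delta>0.$$

Both (A1) and (A2) hold with slack. Admissibility therefore survives any score perturbation whose supremum norm and Lipschitz constant are small enough. It suffices to specify the perturbation on a subset of $\mathcal P$, since a real Lipschitz function extends with the same Lipschitz constant (McShane, 1934) and can then be truncated to keep its supremum norm.

### C.3 A dial with adjustable dwell times

Choose a smooth simple closed curve in the open triangle of values of $\omega$. Require it to contain disjoint closed arcs $J_1,\dots,J_5$, in cyclic order, on which $\omega_1$ equals
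$$n_-,\quad n_0,\quad n_+,\quad n_0,\quad n_0,$$
respectively. Give a compact tubular neighborhood smooth coordinates $(\phi,\psi)\in(\mathbb R/2\pi\mathbb Z)\times[-1,1]$, so that the curve is $\{\psi=0\}$. Put $J_i'=J_i$ for $i=1,3$. For $i=2,4,5$, let $J_i'$ be a closed subarc of the interior of $J_i$.

We specify three perturbations on the pruned policies that have $m\le m_0$ and $\omega$ in this neighborhood. On that set, $m$ and $\omega$ are Lipschitz functions of $\pi$.

*The dial.* Let $\Xi_i$ be a smooth $[0,1]$-valued function supported in $J_i'$ and equal to one on a subarc. For $\lambda_1,\dots,\lambda_5\in[0,1)$, choose the scores $s_{w_i}$ so that $Q_o=0$ and
$$\dot\phi=\Omega\Big(1-\sum_i\lambda_i\Xi_i(\phi)\Big),\qquad \dot\psi=-\Omega\psi.$$
This perturbation has supremum norm and Lipschitz constant $O(\Omega)$, uniformly in the $\lambda_i$. Fix a sufficiently small $\Omega>0$ and put $T_0=2\pi/\Omega$.

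In one turn, the dial spends time at most $T_0$ outside $\bigcup_iJ_i'$. Its dwell time $T_i$ in $J_i'$ has a minimum value of at most $T_0$. Any larger value is attained by a choice of $\lambda_i$, without changing the motion on the other arcs.

*The split.* Add to $s_j$ a smooth function $\beta(\phi)$ supported in $J_2\cup J_4$. Require $0\le\beta\le\beta_0$ on $J_2$ and $-\beta_0\le\beta\le0$ on $J_4$, with $\beta=\beta_0$ on $J_2'$ and $\beta=-\beta_0$ on $J_4'$. Scaling a fixed such function makes the perturbation as small as needed. Fix the resulting $\beta_0>0$.

On $\{\psi=0\}$, system (7) now reads
$$\dot X=a+\beta\,q(Y),\qquad \dot Y=\beta\,m(X),\tag{9}$$
where $a$ and $\beta$ depend on time through the dial and are constant on each $J_i'$. We regard (9) as a system on all of $\mathbb R^2$ and will check that our orbit has $m<m_0$. The system has zero divergence, and it satisfies $|\dot X|\le G$ and $|\dot\ell|\le2Gm$. It is stationary during $J_5$.

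*The rest point.* Choose $Y_0<0$ so negative that, with $q_0=q(Y_0)$,
$$|Y_0|>\beta_0T_0,\qquad \frac{G\sqrt{q_0}}{a_-}\le\frac{h_+}{8a_+}.\tag{10}$$
Put $\Sigma=T_0+2|Y_0|/\beta_0$. Choose $X_0$, with corresponding log odds $\ell_0$, such that
$$\ell_0+2G\Sigma<\log\frac{m_0}{1-m_0}.\tag{11}$$
Write $P=(X_0,Y_0)$.

*The feedback.* Let $\gamma(\phi)\in[0,1]$ be smooth, supported in $J_5$, and equal to one on $J_5'$. Let $\mathsf R_\vartheta$ denote rotation by the angle $\vartheta$. For $\vartheta\in[0,\pi]$, let $U=(U_1,U_2)$ be the field
$$(-\mathrm{Id}+\vartheta\,\mathsf R_{\pi/2})\big((X,Y)-P\big),$$
multiplied by a fixed smooth, compactly supported cutoff that equals one near $P$. Add
$$\nu\gamma\,\big(U_1+(1-q)U_2/m\big)\ \text{ to }s_j,\qquad \nu\gamma\,\big(U_1-qU_2/m\big)\ \text{ to }s_k.$$
By (7), this adds $\nu\gamma U$ to the right side of (9). The perturbation has supremum norm and Lipschitz constant $O(\nu)$, uniformly in $\vartheta$. Fix a sufficiently small $\nu\in(0,1/T_0)$, and choose $T_5$ so that $\nu\int\gamma\,dt=1$ over one turn.

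The evaluator is now admissible for every choice of $T_1,\dots,T_4$ and $\vartheta$. The feedback vanishes along any orbit that rests at $P$ during $J_5$.

### C.4 Closing the orbit

From any entrance state, $T_2$ can be chosen so that $Y$ increases by exactly $|Y_0|$ during $J_2$. At the minimal dwell time, the increase is at most $\beta_0T_0<|Y_0|$. As $T_2\to\infty$, the increase is unbounded, because $|X|$ grows at most linearly and $m(X)\ge c/(1+|X|)$ for some $c>0$. Continuity gives the required $T_2$. The same argument in reversed time shows that, for any exit state, $T_4$ can be chosen so that $Y$ decreases by exactly $|Y_0|$ during $J_4$.

With such choices, $\int m\,dt\le|Y_0|/\beta_0$ on each of $J_2'$ and $J_4'$. Consequently, on the part of a turn outside $J_1\cup J_3\cup J_5'$,
$$\int m\,dt\le\Sigma,\qquad \int|\dot\ell|\,dt\le2G\Sigma.\tag{12}$$

Run (9) backward from $P$ at the start of $J_5$, choosing $T_4$ as above. At the end of $J_3$ this gives a state $(X_{\rm out},0)$ with $|\ell_{\rm out}-\ell_0|\le2G\Sigma$.

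Next run (9) forward from $P$ at the end of $J_5$. During $J_1$ we have $\dot X=-a_-$, so the decrease $N$ of $\ell$ on that arc tends to infinity with $T_1$. Choose $T_2$ as above. At the start of $J_3$ we reach a state $(X_{\rm in},0)$ with $|\ell_{\rm in}-(\ell_0-N)|\le2G\Sigma$.

During $J_3$ we have $\dot X=a_+$ and $\dot Y=0$. For large $N$, the value $T_3=(X_{\rm out}-X_{\rm in})/a_+$ exceeds $T_0$, and it joins the two pieces into a periodic orbit. By (12) and monotonicity on $J_1$ and $J_3$, this orbit satisfies $\ell\le\ell_0+2G\Sigma$. By (11), it has $m<m_0$ throughout, so it is an orbit of the pruned flow.

We now estimate the integral of (8).

- On $J_1$, we have $q=q_0$ and $-\dot\ell=2m(1-m)a_-\ge ma_-$. The contribution is at most $G\sqrt{q_0}\,N/a_-$.
- On $J_3$, we have $I=-mh_+/2$ and $\dot\ell\le2ma_+$, while $\ell$ rises by at least $N-4G\Sigma$. The contribution is at most $-h_+(N-4G\Sigma)/(4a_+)$.
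- The rest of the turn contributes at most $G(\Sigma+T_5)$.

By (10),
$$\oint I\,dt\le-\frac{h_+}{8a_+}N+\frac{h_+G\Sigma}{a_+}+G(\Sigma+T_5).$$
Neither $\Sigma$ nor $T_5$ depends on $N$. Fix $N$ large enough to make the right side negative. The orbit does not depend on $\vartheta$, which is still free.

### C.5 Stability

On $\{\psi=0\}$, let $\mathsf M$ be the derivative at $P$ of the planar flow map from the end of $J_5$ to its next start. Since (9) has zero divergence, $\det\mathsf M=1$. Near $P$, the passage through $J_5$ multiplies the displacement from $P$ by $e^{-1}\mathsf R_\vartheta$.

The trace of $\mathsf R_\vartheta\mathsf M$ takes opposite values at the two endpoints of the range of $\vartheta$. Choose $\vartheta$ so that it vanishes. The Cayley–Hamilton theorem gives $(\mathsf R_\vartheta\mathsf M)^2=-\mathrm{Id}$. Thus the planar return map over two turns has derivative $-e^{-2}\,\mathrm{Id}$ at $P$.

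Now allow $\psi\ne0$. The duration $T$ of a turn is unchanged. Let $d$ be the distance from $(X,Y)$ to $P$ at the end of $J_5$. The field is locally Lipschitz, so Gronwall's inequality gives a constant $C$ such that, for small $d$ and $\psi$, the values after two turns satisfy
$$d'\le\tfrac12d+C|\psi|,\qquad \psi'=e^{-2\Omega T}\psi.$$
For large $A$, the quantity $d+A|\psi|$ contracts by a fixed factor. The orbit is therefore asymptotically stable, and Proposition 7 follows. ∎

## D FAILURE OF THE SAMPLED UPDATE

### D.1 Following the cycle forever

Use the evaluator of Proposition 7. We compare the iterates with the flow on successive windows, as in the ODE method (Benaïm, 1999). The cycle lies on a face of the simplex, so the inactive logits need a separate estimate.

**Lemma 8.** *There are $\delta>0$ and a nonempty open set $\mathcal U$ of logits such that every path of (AR) with $\theta_0\in\mathcal U$, $\sup_t\eta_t\le\delta$ and $\sup_t\|M_t\|_\infty\le\delta$ has $p_t\to0$.*

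*Proof.* Shift the logits so that every sibling sum is zero. This does not affect the policy process, and the update preserves it.

An *exit* is an inactive node with an active parent. The response $y^\star$ is an exit, and all other exits lead only to the background. For an exit $d$ with parent $v$, let $\bar\theta_v$ be the mean logit of the active children of $v$. Put
$$W_d=e^{\theta_d-\bar\theta_v},\qquad W=\max_dW_d.$$
Jensen's inequality gives $\pi(d)\le W_d$. By our normalization, $\bar\theta_v$ is a negative multiple of the sum of the exit logits at $v$. Thus $\log W_d$ is a linear function of exit logits. When all exit logits are negative, $W_d\le e^{\theta_d}$.

Suppose $\xi$ lies in a fixed compact set and $W\le1$. The probabilities and values $Q_c$ of active nodes then differ from their pruned counterparts by $O(W)$. Hence
$$\text{the drift of }\xi\text{ is }F(\xi)+O(W),\qquad f_\star=W_\star\big(I(\xi)+O(W)\big).\tag{13}$$
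For the second formula, note that the sum of $e^{\theta_c-\bar\theta_v}$ over the active children of $v=v_{H-1}$ is $1/\sqrt{q(1-q)}$ if $V\ge3$, and $1$ if $V=2$. The pruned mass of $v$ is $m$ and $mq$, respectively. For small $W$, the background score gap also gives $f_d\le0$ at every exit $d\ne y^\star$.

Near the orbit, the integral of $I$ over one period is uniformly negative. By asymptotic stability, we can choose $r_0,c_0>0$ and a multiple $T'$ of the period with the following properties. Every pruned solution starting in the closed $r_0$-neighborhood $\mathcal N$ of the orbit is within $r_0/2$ of the orbit at time $T'$, and it satisfies $\int_0^{T'}I\,dt\le-2c_0$.

Let $\mathcal U$ consist of the logits for which $\xi$ is interior to $\mathcal N$ and all normalized exit logits are below $-B$. The constants $B$ and $\delta\le1$ are chosen below. Set $t_0=0$, and let $t_{i+1}$ be the first time at which the steps taken since $t_i$ sum to at least $T'$. We prove by induction that
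$$\xi_{t_i}\in\mathcal N,\qquad \theta_{t_i,d}-M_{t_i,d}\le-B\ \text{ for every exit }d.\tag{14}$$

Assume (14) at $t_i$. Within the window, each logit moves by at most $G(T'+1)+2$. So $\xi_t$ stays in a fixed compact set, and $W_t=O(e^{-B})$ for large $B$. Here and below, the implied constants do not depend on $i$, $B$ or $\delta$. By (13),
$$\xi_t=\xi_{t_i}+\sum_{t_i\le n<t}\eta_nF(\xi_n)+O(\delta+e^{-B}).$$
The discrete Gronwall inequality shows that $\xi_t$ stays within $O(\delta+e^{-B})$ of the pruned solution from $\xi_{t_i}$, evaluated at time $\sum_{t_i\le n<t}\eta_n$. For small $\delta$ and large $B$, this gives $\xi_{t_{i+1}}\in\mathcal N$. The bound for exits other than $y^\star$ persists because their drifts are nonpositive.

Every exit has drift $O(e^{-B})$, so its logit changes by $O(\delta+e^{-B})$ within the window. Therefore $W_{t,\star}=W_{t_i,\star}(1+O(\delta+e^{-B}))$. With the integral taken along the same pruned solution, (13) gives
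$$\sum_{t_i\le t<t_{i+1}}\eta_tf_\star(\theta_t)=W_{t_i,\star}\Big(\int_0^{T'}I\,dt+O(\delta+e^{-B})\Big)\le-c_0W_{t_i,\star},\tag{15}$$
again for small $\delta$ and large $B$. This completes the induction.

By (15), the sequence $\theta_{t_i,\star}-M_{t_i,\star}$ decreases. If it tends to $-\infty$, then $W_{t_i,\star}\le e^{\theta_{t_i,\star}}\to0$. If it converges, (15) makes $W_{t_i,\star}$ summable. In either case $p_t\le W_{t,\star}\to0$. ∎

### D.2 Failure above $\Psi_L(\Delta)$

For $\varepsilon>\Psi_L(\Delta)$, the single-token counterexample of Anonymous (2026) works on any tree. Choose $D>\Delta$ with $\Psi_L(D)\le\varepsilon$, and a response $w\ne y^\star$. Set $r_\star=\Delta$, $r_w=0$, and all other rewards to $-1$. Let $b_\star=-(D-L\pi_\star)_+$ and let all other biases vanish.

The sensitivity is at most $L$, and the maximal dispersion is $\Psi_L(D)$. At $e_w$, the response $w$ has the strictly highest score. By Lemma 6, the conclusion of Lemma 8 holds almost surely for both updates, with $\delta=1$ and with $\mathcal U$ the set on which the margin of $w$ exceeds $B+2$.

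### D.3 Failure probabilities

In either construction, put
$$C=\max\{1,\ 2H(G^2+\sigma^2)\}/\delta^2.$$
If $C\sum_t\eta_t^2<1$, then $\sup_t\eta_t\le\delta$, and (5) gives $\mathbb P(p_t\to0)\ge1-C\sum_t\eta_t^2$ for $\theta_0\in\mathcal U$. Otherwise this inequality is trivial.

For an arbitrary schedule, choose $t_0$ with $C\sum_{t\ge t_0}\eta_t^2<1$. With positive probability, $A_t=B_t$ for all $t<t_0$, and then $\theta_{t_0}=\theta_0\in\mathcal U$. Applying the same bound from time $t_0$, conditionally on this event, gives $\mathbb P(p_t\to0)>0$. This proves Theorem 1(2) and the second half of Proposition 3. ∎
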